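# THE COST OF AN UNKNOWN NOISE LAW IN CALIBRATION WITH FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* A bounded scalar $Y$ is to be predicted from a curve $X=r(Y)+e$. We determine how well this can be done when the noise has independent principal component scores but need not be Gaussian. The map $r$, the law of $Y$, the eigen-elements and the score densities are all unknown. Suppose that the eigenvalues satisfy a mild tail condition and that the $j$th standardized coefficient of $r$ is uniformly $O(j^{-s-1/2})$. If the standardized scores have Fisher information at most $I$, with $I>1$, the minimax excess risk has exact order $n^{-s/(2s+1)}$, with no continuity of $r$ and no eigenvalue gaps. We then consider sub-Gaussian scores with log-densities of smoothness $\alpha\ge2$, assuming also $s\ge1$, separated eigenvalues and a Hölder condition on $r$. We find the minimax exponent and show that it equals the Gaussian exponent $2s/(2s+1)$ if and only if $\alpha\ge s+1$.

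*Key words and phrases:* Calibration, Fisher information, Functional data, Inverse regression, Minimax rate, Non-Gaussian noise.

## 1. Introduction

In calibration, an instrument turns a quantity of interest $Y$ into a noisy reading $X$, and a training sample is used to learn how to recover $Y$. In spectroscopy, $Y$ is a concentration and $X$ is a curve. The best predictor in mean square is $\gamma(X)=E(Y|X)$. As a general nonparametric regression function of a curve, $\gamma$ can typically be estimated only at rates slower than every power of $n$ (Mas, 2012; Meister, 2016).

Hernández, Biscay, Villa-Vialaneix and Talavera (2015), extending the scalar method of Lwin and Maritz (1980), start instead from the physical model $X=r(Y)+e$. They estimate the likelihood of $X$ given $Y$, apply Bayes' formula, and prove consistency for Gaussian $e$ and smooth $r$. They suggest other noise laws with explicit likelihoods as a subject for further work. In practice, however, the noise law is rarely known. This raises the question of whether the inverse model escapes the slow rates through its structure or through its Gaussian assumption.

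We study this question for noise with independent Karhunen–Loève scores, each having its own unknown density. Delaigle and Hall (2010) use independent scores to define a surrogate density for curves. Dai, Müller and Yao (2017) use them to build Bayes classifiers, for which they prove asymptotic equivalence with the oracle rule but no minimax rates. The closest polynomial rates that we know of require a known Gaussian noise law: see Gadat, Gerchinovitz and Marteau (2020) for binary $Y$, and Delaigle and Meister (2021) for density estimation.

The natural condition on the scores is finite Fisher information. For identically distributed scores with a positive density, it is necessary and sufficient for every square-summable shift to give an equivalent law (Shepp, 1965). It also suffices for estimating a center of symmetry as well as if the density were known (Stone, 1975).

Calibration behaves differently. Let $\tau_j$ bound the $j$th standardized coefficient of $r$, let $Y$ be bounded, and let the eigenvalues satisfy the tail condition (A2) below. Under a bound on the Fisher information, Theorem 1 shows that the minimax excess risk has order
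$$\sum_{j\ge1}\min(\tau_j^2,\,n^{-1/2})$$
whenever this sum lies between $n^{-1/2}\log n$ and $1/\log n$. The minimax risk for a Gaussian mean with the same coefficient bounds has order $\sum_j\min(\tau_j^2,n^{-1})$ (Donoho, Liu and MacGibbon, 1990). Thus polynomial rates survive without Gaussianity, but $n$ observations do the work of $\sqrt n$. Under the additional regularity conditions of Section 3, Theorem 2 finds exactly how smooth the score densities must be to restore the Gaussian exponent.

Section 2 treats finite Fisher information and Section 3 treats smooth densities. Section 4 concludes, and the proofs are in the Appendix.

## 2. Calibration under finite Fisher information

### The model

Let $Y$ take values in $[0,1]$, and let $X\in L_2([0,1])$ satisfy
$$X=r(Y)+e,\qquad e=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j\varphi_j. \tag{2.1}$$
Here $e$ is independent of $Y$, $(\varphi_j)$ is an orthonormal basis, and $\lambda_1\ge\lambda_2\ge\dots>0$. Put
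$$\theta_j(y)=\frac{\langle r(y),\varphi_j\rangle}{\sqrt{\lambda_j}},\qquad Z_j=\frac{\langle X,\varphi_j\rangle}{\sqrt{\lambda_j}}=\theta_j(Y)+\xi_j.$$
The Fisher information of a density $g$ is $\mathcal I(g)=4\int\{(\sqrt g)'\}^2$. Fix $I>1$, $A>1$ and a nonincreasing sequence $\tau_j\ge0$ with $\sum_j\tau_j^2\le R^2$. The assumptions are:

(A1) the $\xi_j$ are independent, with mean 0, variance 1 and densities $g_j$ such that $\mathcal I(g_j)\le I$;

(A2) $\sum_{k\ge j}\lambda_k\le Aj\lambda_j$ for all $j$;

(A3) $r$ is measurable and $\sup_y|\theta_j(y)|\le\tau_j$ for all $j$.

By the equality case of the Cramér–Rao inequality, $I=1$ would give exactly the Gaussian model. Assumption (A2) allows polynomial and exponential decay, as well as repeated eigenvalues. Assumption (A3) is a square-summable version of condition (A8) of Hernández et al. (2015).

For an estimator $\hat\gamma$ based on $n$ independent copies of $(X,Y)$, the excess mean squared prediction error is $E\|\hat\gamma-\gamma\|^2$, where $\|f\|^2=\int f^2dP_X$. Let
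$$\mathcal R_n=\inf_{\hat\gamma}\sup E\|\hat\gamma-\gamma\|^2,$$
with the supremum over all laws of $Y$ and all $r$, $(\lambda_j,\varphi_j,g_j)$ satisfying (A1)–(A3). In this section, $c$ and $C$ are positive constants depending only on $I,A,R$.

### Presentation of the method

For the upper bounds we take $2n$ observations and split them into halves, which affects only the constants. Put
$$\Psi_n=\sum_j\min(\tau_j^2,n^{-1/2}),\qquad J=\max\big(1,\#\{j:\tau_j^2\ge n^{-1/2}\}\big),\qquad \epsilon^2=\frac J{\sqrt n}+\sum_{j>J}\tau_j^2 .$$
Then $\epsilon^2\le\Psi_n+n^{-1/2}$. We may suppose that $n\ge2$ and $\epsilon\le1$, since otherwise the upper bound of Theorem 1 is trivial. In particular $J\le\sqrt n$.

Call $\mathbf b=(b_0,b_1)$ a *step pair* if $b_0,b_1$ are nonnegative functions on $\mathbb R^J$ that vanish outside $[-n,n)^J$ and are constant on the half-open cells of the grid of mesh $1/n$. Write $\pi(\mathbf b)=b_1^2/(b_0^2+b_1^2)$, with $0/0=0$. The estimator is built in three steps.

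1. From the first half, compute the span $\hat V$ of the leading $p=J+\lceil256AIJ+\log n\rceil$ eigenfunctions of $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$.
2. Form the finite family $\mathcal B$ of step pairs given by Proposition 2.
3. On the second half, fit $Y$ by least squares over the functions
$$x\mapsto\pi(\mathbf b)\big(\langle x,w_1\rangle,\dots,\langle x,w_J\rangle\big),\qquad \mathbf b\in\mathcal B,\quad w_1,\dots,w_J\in\hat V. \tag{2.2}$$

### Optimality

The first step does not try to identify individual eigenfunctions, which principal components cannot do when eigenvalues coincide. It only provides a space in which the third step can find good substitutes.

**Proposition 1.** *Under (A1)–(A3), there is an event $\Omega$, determined by the first half, with $P(\Omega^c)\le C\epsilon^2$ and the following property. On $\Omega$ there are $w_1,\dots,w_J\in\hat V$ such that a new curve satisfies*
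$$\langle X,w_j\rangle=Z_j+\sum_{k>J}\eta_{jk}Z_k,\qquad\text{where}\quad E\Big(1_\Omega\sum_{j\le J<k}\eta_{jk}^2\Big)\le C\epsilon^2.$$

The second step discretizes the inverse model. Let $B$ be an auxiliary variable that is Bernoulli with mean $Y$ given $(X,Y)$, so that $\gamma(X)=P(B=1|X)$.

**Proposition 2.** *There is a family $\mathcal B$ of step pairs, depending only on $n,I,\tau$, with $\log|\mathcal B|\le C\sqrt n(J+\log n)$ and the following property. Under (A1) and (A3), the square root $\mathbf a=(a_0,a_1)$ of the density of $(B,Z_1,\dots,Z_J)$ satisfies*
$$\min_{\mathbf b\in\mathcal B}\int|\mathbf a-\mathbf b|^2\le CJ/\sqrt n .$$

The absence of any continuity condition on $r$ comes from Lemma 3 in the Appendix. It bounds the $\chi^2$-information between $\theta(Y)$ and the scores independently of the dimension, even when the $g_j$ have zeros.

**Proposition 3.** *Fix any nondegenerate law $F$ of $Y$ and any eigen-elements. For each $n$, there is a linear map $r$ satisfying (A3) such that every estimator has risk at least $c\Psi_n$ for some densities satisfying (A1). Here $c$ may also depend on $F$.*

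These propositions lead to the first theorem.

**Theorem 1.** *For the model (A1)–(A3) with $I>1$, and all $n\ge2$,*
$$c\,\Psi_n\le\mathcal R_n\le C\Big(\Psi_n+\Psi_n^2\log n+\frac{\log n}{\sqrt n}\Big).$$
*In particular, if $\tau_j=\tau_1j^{-s-1/2}$ with $\tau_1,s>0$, then*
$$\mathcal R_n\asymp n^{-s/(2s+1)}.$$
*If $(\tau_j)$ is a positive, geometrically decreasing sequence, then $\mathcal R_n\asymp n^{-1/2}\log n$.*

In Proposition 3 everything is known except the score densities. In both special cases, therefore, ignorance of $r$, of the law of $Y$ and of the covariance operator costs only a constant factor.

The exponent has a simple origin. A score of unit variance can put mass $t^2$ on an interval of length about $1/t$. Bounded Fisher information allows its density to oscillate there on the scale $t$, so a value in that interval is informative about a shift of size $t$. There are about $t^{-2}$ oscillations, each of probability about $t^4$. Their signs cannot be learned when $t$ is below $n^{-1/4}$.

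## 3. Calibration with smooth score densities

### The model

We now exclude heavy tails and ask how much smoothness removes the loss. Let $\tau_j=\tau_1j^{-s-1/2}$ with $\tau_1>0$ and $s\ge1$. Fix $\alpha\ge2$, $A\ge2$ and $L\ge1$, and put $m=\lceil\alpha\rceil-1$. We add two assumptions, for all $j$:

(A4) $E\exp(\xi_j^2/L)\le2$, and $\ell_j=\log g_j$ is $m$ times differentiable. Moreover, $|\ell_j'(0)|\le L$, $\ell_j'$ is $L$-Lipschitz, $|\ell_j^{(k)}|\le L$ for $2\le k\le m$, and $|\ell_j^{(m)}(z)-\ell_j^{(m)}(z')|\le L|z-z'|^{\alpha-m}$;

(A5) $\lambda_j-\lambda_{j+1}\ge\lambda_j/(Aj)$ and $|\theta_j(y)-\theta_j(y')|\le L|y-y'|^{1/4}$.

Assumption (A4) implies $\mathcal I(g_j)\le4L^2$, and we take $I=4L^2$. Assumption (A5) is used only to estimate the eigen-elements. Let $\mathcal R_n^\alpha$ be the minimax risk under (A1)–(A5), and put
$$\kappa=\min\Big\{\frac{2s}{2s+1},\ 1-\frac{2s+3}{(2s+1)(2\alpha+1)}\Big\}.$$
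Constants now depend on $s,\alpha,\tau_1,A,L$. We write $u\preceq v$ if $u\le C_\zeta n^\zeta v$ for every $\zeta>0$, uniformly over the model.

### Presentation of the method

In this section, set
$$\epsilon=n^{-\kappa/2},\qquad J=\lceil\epsilon^{-1/s}\rceil\le2n^{1/3},\qquad T=\tau_1+\sqrt{2L\log n},\qquad\mathcal K=[-T,T]^J.$$

1. Sort the first half by $Y$, breaking ties by index. Let $\hat\Gamma$ be the empirical second moment operator of the differences $(X_{(2i)}-X_{(2i-1)})/\sqrt2$. From its eigen-elements, form $\hat Z_j=\langle X,\hat\varphi_j\rangle/\hat\lambda_j^{1/2}$ for $j\le J$, with $\hat Z_j=0$ if $\hat\lambda_j=0$.
2. With $\mathcal V$ and $\mu$ as in Proposition 5, consider the functions
$$f=\big[v_1/\max(v_0,\mu)\big]_0^1,\qquad v_0,v_1\in V,\quad V\in\mathcal V, \tag{3.1}$$
where $[\cdot]_0^1$ denotes truncation to $[0,1]$.
3. Evaluate these functions at the projection of $\hat Z$ onto $\mathcal K$, and round their values down to multiples of $1/n$. Choose among them by least squares on the second half.

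### Optimality

**Proposition 4.** *Under (A1)–(A5), there is an event $\Omega$, determined by the first half, with $P(\Omega^c)\le C/n$ and the following property. If the signs of the $\varphi_j$ are chosen so that $\langle\hat\varphi_j,\varphi_j\rangle\ge0$, a new curve satisfies*
$$E\{1_\Omega(\hat Z_j-Z_j)^2\}\le Cj^2\log(2j)/n,\qquad j\le J.$$

**Proposition 5.** *There are a number $\mu>0$ and a finite family $\mathcal V$ of linear spaces of functions on $\mathcal K$, depending only on $n,s,\alpha,\tau_1,L$, with*
$$\log|\mathcal V|+\max_{V\in\mathcal V}\dim V\preceq n\epsilon^2$$
*and the following property. Under (A1), (A3) and (A4), some $f$ of the form (3.1) satisfies*
$$E\big[1_{\{Z_{\le J}\in\mathcal K\}}\{f(Z_{\le J})-\gamma(X)\}^2\big]\preceq\epsilon^2,\qquad |f(z)-f(z')|\preceq\sum_{j\le J}\tau_j|z_j-z_j'|\quad(z,z'\in\mathcal K).$$

**Theorem 2.** *Let $s\ge1$ and $\alpha\ge2$, and let $L$ exceed a constant depending only on $\alpha$. For the model (A1)–(A5), every $\zeta>0$ and all $n\ge2$,*
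$$c\,n^{-\kappa}\le\mathcal R_n^\alpha\le C_\zeta\,n^{-\kappa+\zeta}.$$
*The exponent $\kappa$ equals $2s/(2s+1)$ if and only if $\alpha\ge s+1$.*

The lower bound $n^{-2s/(2s+1)}$ is proved with Gaussian noise, which satisfies (A4) for every $\alpha$. Hence $2s/(2s+1)$ is also the exact exponent of the Gaussian submodel. At the threshold, the derivatives $\ell_j'$ have the same smoothness index $s$ as the signal. For example, when $s=2$ the exponent is $4/5$ for $\alpha\ge3$, $18/25$ for $\alpha=2$, and $2/5$ under a Fisher information bound alone.

## 4. Conclusion

When the noise scores are independent, the inverse model gives polynomial rates without Gaussianity. A bound on the Fisher information yields half the Gaussian exponent. Under the conditions of Section 3, the full exponent is recovered exactly when the log-densities have smoothness at least $s+1$.

The upper bounds also hold for $E\{\phi(Y)|X\}$, for any measurable $\phi$ with values in $[0,1]$, by using $\phi(Y)$ as the response. This covers the conditional distribution function of $Y$ at any fixed point.

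The estimators use the constants of the model and involve large searches. We do not show that the rates are attainable in polynomial time. Theorem 2 also leaves open the subpolynomial factor and the ranges $s<1$ and $\alpha<2$.

## 5. Appendix

Auxiliary symbols are local to each proof, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. The Hellinger distance is $H(p,q)=\|\sqrt p-\sqrt q\|_2$. We use that $H^2$ is jointly convex, subadditive over products, and does not increase under marginalization, and that $\|p-q\|_1\le2H(p,q)$. If $\mathcal I(g)\le I$, then
$$H^2\{g(\cdot-t),g\}\le It^2/4,\qquad \|g\|_\infty\le\tfrac12\textstyle\int|g'|\le\sqrt I/2. \tag{5.1}$$

**Lemma 1.** *Let $\mathcal F$ be a class of $[0,1]$-valued functions of a finite-dimensional statistic of $X$, having at most $e^D$ distinct restrictions to any $n$ points. The least squares estimator over $\mathcal F$ satisfies*
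$$E\|\hat f-\gamma\|^2\le2\inf_{f\in\mathcal F}\|f-\gamma\|^2+C(1+D)/n.$$

*Proof.* Let $\bar\gamma$ be the regression of $Y$ on the statistic. Let $\mathcal E(f)$ and $\mathcal E_n(f)$ be the population and empirical squared errors of $f$ minus those of $\bar\gamma$. Theorem 11.4 of Györfi et al. (2002) gives
$$P\{\exists f\in\mathcal F:\mathcal E(f)>2\mathcal E_n(f)+t\}\le14e^{D-cnt}.$$
Integrate this bound, use $E\mathcal E_n(\hat f)\le\inf_f\mathcal E(f)$, and note that $\|f-\gamma\|^2=\mathcal E(f)+\|\bar\gamma-\gamma\|^2$. □

To bound $D$, we use that $N$ affine inequalities in $p$ variables produce at most $(N+1)^p$ patterns.

**Lemma 2.** *Let $\mathbf a=(a_0,a_1)$ be the square root of the density of a pair $(B,U)$, and let $\mathbf b$ be any pair of nonnegative functions. If $f$ takes values in $[0,1]$ and equals $\pi(\mathbf b)$ wherever $\mathbf b\ne0$, then*
$$E\{P(B=1|U)-f(U)\}^2\le\int|\mathbf a-\mathbf b|^2.$$

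*Proof.* If $\mathbf a$ and $\mathbf b$ have polar angles $u$ and $v$, then
$$|\mathbf a|\,|\sin^2u-\sin^2v|\le|\mathbf a|\,|\sin(u-v)|\le|\mathbf a-\mathbf b|.$$
The bound $|\mathbf a||\pi(\mathbf a)-f|\le|\mathbf a-\mathbf b|$ is trivial where either vector vanishes. Square and integrate. □

### Proof of Proposition 1

Rescale so that $\lambda_J=1$, and let $\Lambda=\operatorname{diag}(\lambda_j)$. In the basis $(\varphi_j)$,
$$\hat\Sigma=\Lambda^{1/2}S\Lambda^{1/2},\qquad S=M+\operatorname{diag}(v_j)+N,$$
where $M_{jk}=n^{-1}\sum_i\theta_j(Y_i)\theta_k(Y_i)$ and $v_j=n^{-1}\sum_i\xi_{ij}^2$. The entry $N_{jk}$ is the sample mean of $\theta_j(Y)\xi_k+\theta_k(Y)\xi_j+1_{j\ne k}\xi_j\xi_k$. Thus $M$ is positive semidefinite, $|M_{jk}|\le\tau_j\tau_k$, and $EN_{jk}^2\le C/n$. No fourth moment is needed.

Use block index 1 for the first $J$ coordinates and 2 for the others. Put
$$\rho^2=\|N_{11}\|_F^2+\|\Lambda_2^{1/2}S_{21}\|_F^2+\|\Lambda_2^{1/2}(M+N)_{22}\Lambda_2^{1/2}\|_F^2.$$
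Since $\|\Lambda_2\|\le1$ and $\operatorname{tr}\Lambda_2\le AJ$, we have $E\rho^2\le C(J^2/n+\sum_{k>J}\tau_k^2)\le C\epsilon^2$.

Let $\mu=1/(64I)$, and let $\Omega$ be the event that
$$\rho\le\mu/4,\qquad\min_{j\le J}v_j\ge4\mu,\qquad\#\{k>J:\lambda_kv_k>\mu/2\}\le p-J.$$
The first condition fails with probability at most $C\epsilon^2$. By (5.1), $P\{\xi_j^2\ge1/(4I)\}\ge1/2$, so by Hoeffding's inequality the second fails with probability at most $Je^{-n/8}$. The count in the third is a sum of independent indicators with total mean at most $2AJ/\mu$. Its exponential therefore has mean at most $\exp(4AJ/\mu)$, and the third condition fails with probability at most $1/n$. Hence $P(\Omega^c)\le C\epsilon^2$.

On $\Omega$, the eigenvalues of $S_{11}$ and $\hat\Sigma_{11}$ are at least $2\mu$. At most $p-J$ eigenvalues of $\hat\Sigma_{22}$ exceed $\mu$, so by interlacing at most $p$ eigenvalues of $\hat\Sigma$ do. If $\Pi$ is the projection onto $\hat V^\perp$, then $\|\Pi\hat\Sigma\|\le\mu$.

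We now argue as in Davis and Kahan (1970). Let $\iota_1,\iota_2$ be the inclusions of the two blocks, and put $K=\Pi\iota_1$. Since $\Pi$ commutes with $\hat\Sigma$,
$$K=(\Pi\hat\Sigma)K\hat\Sigma_{11}^{-1}-\Pi\iota_2\hat\Sigma_{21}\hat\Sigma_{11}^{-1},\qquad\hat\Sigma_{21}\hat\Sigma_{11}^{-1}=\Lambda_2^{1/2}S_{21}S_{11}^{-1}\Lambda_1^{-1/2}.$$
Therefore $\|K\|_F\le\|K\|_F/2+\rho/(2\mu)$, which gives $\|K\|_F\le\rho/\mu\le1/4$.

Take for $w_1,\dots,w_J$ the columns of
$$W=(\iota_1-K)(\mathrm{Id}-\iota_1^*K)^{-1}\Lambda_1^{-1/2}.$$
They lie in $\hat V$, and $\iota_1^*W=\Lambda_1^{-1/2}$. The required identity holds with $\eta^{\mathsf T}=\Lambda_2^{1/2}\iota_2^*W$, and $\|\eta\|_F\le2\|K\|_F\le2\rho/\mu$. □

### Proof of Proposition 2

For $t\in\Theta=\prod_{j\le J}[-\tau_j,\tau_j]$, put $p_t(z)=\prod_{j\le J}g_j(z_j-t_j)$.

**Lemma 3.** *For every finite measure $G$ on $\Theta$, with $0/0=0$,*
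$$\int\frac{\int p_t(z)^2\,G(dt)}{\int p_t(z)\,G(dt)}\,dz\le e^{81IR^2}.$$

*Proof.* Let $h_j=\sqrt{g_j}$ and $D_j(z)=\sup_{|t|\le\tau_j}|h_j(z-t)-h_j(z)|$. By Cauchy–Schwarz, $D_j(z)^2\le\tau_j\int_{z-\tau_j}^{z+\tau_j}h_j'^2$. Hence $d_j:=\int D_j^2\le I\tau_j^2/2$.

Let $O_j=\{D_j\ge h_j/2\}$, write $g_{jt}=g_j(\cdot-t)$, and take $|t|,|u|\le\tau_j$. On $O_j$ we have $g_{jt}\le9D_j^2$. Off $O_j$, the function $\sqrt{g_{jt}}$ lies between $h_j/2$ and $3h_j/2$, so $(g_{jt}-g_{ju})^2/g_{ju}\le144D_j^2$. Consequently
$$\int_{O_j^c}\frac{g_{jt}^2}{g_{ju}}=\int_{O_j^c}\Big\{2g_{jt}-g_{ju}+\frac{(g_{jt}-g_{ju})^2}{g_{ju}}\Big\}\le1+153d_j. \tag{5.2}$$

Consider the region where $\{j:z_j\in O_j\}=S$, and factor $p_t=p_t^Sp_t^{S^c}$. Let $G'$ be the probability measure proportional to $p_t^S\,G(dt)$, which depends only on $z_S$. If its normalizing constant is zero, the integrand of the lemma vanishes. Otherwise the integrand is at most
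$$\prod_{j\in S}9D_j^2\ \frac{\int(p_t^{S^c})^2G'(dt)}{\int p_u^{S^c}G'(du)}\le\prod_{j\in S}9D_j^2\iint\frac{(p_t^{S^c})^2}{p_u^{S^c}}\,G'(dt)G'(du),$$
by Jensen's inequality. Integrate first over $z_{S^c}$ using (5.2), then over $z_S$, and sum over $S$. The result is at most $\prod_j(1+162d_j)\le e^{81IR^2}$. □

*Proof of Proposition 2.* Let $G$ be the law of $(B,\theta_{\le J}(Y))$, and let $G_\beta$ be its restriction to $B=\beta$. Then $a_\beta^2=\int p_t\,G_\beta(dt)$. We make four approximations, with $\delta=n^{-1/4}$.

(i) Following Maurey's sampling argument (Pisier, 1981), replace $G$ by the empirical law of $K=\lceil\sqrt n/J\rceil$ independent draws from it. Since $H^2\le\chi^2$, the expected squared Hellinger error is at most
$$\frac1K\sum_{\beta=0}^1\int\frac{\int p_t^2\,dG_\beta}{\int p_t\,dG_\beta}\le\frac CK\le CJ\delta^2.$$
Fix a realization attaining this bound.

(ii) Round the coordinates of the atoms towards zero to multiples of $\delta$. By (5.1), the squared error is at most $IJ\delta^2/4$. The logarithm of the number of possible rounded measures is at most $CKJ\log n\le C\sqrt n\log n$.

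(iii) For $g$ as in (A1), $h=\sqrt g$ satisfies $\int(h'^2+z^2h^2)\le1+I/4$. Its coefficients $c_k$ in the Hermite function basis thus satisfy $\sum_k(2k+1)c_k^2\le1+I/4$. Truncating at $k_0\asymp\delta^{-2}$ and comparing volumes bounds the $\delta$-entropy of this ellipsoid by
$$\sum_{k=1}^{k_0}\log\big(C\sqrt{k_0/k}\big)\le C\delta^{-2}.$$
Choose a $2\delta$-net consisting of admissible densities, and replace each $g_j$ by a nearest element. The squared error is at most $4J\delta^2$, and the logarithm of the number of choices is at most $CJ\sqrt n$.

(iv) Replace each resulting root density $\mathbf a'$ by its averages over the grid cells, and by zero outside $[-n,n)^J$. Convexity of Fisher information gives $\int|\nabla\mathbf a'|^2\le IJ/4$. By Poincaré's inequality on the cells and Markov's inequality outside the cube, the squared error is at most $CJ/n^2$.

Let $\mathcal B$ consist of all step pairs obtainable in this way. □

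### Proof of Proposition 3

We use the following form of the lemma of Assouad (1983).

**Lemma 4.** *Let $P_\omega$ be laws of $(X,Y)$ indexed by a finite cube of signs, with regression functions $\gamma_\omega$. Let $(u_i)$ be orthonormal in $L_2(Q)$, and suppose that every $X$-marginal is at least $c_1Q$ on a set $\mathcal A$. Suppose also that, whenever $\omega^+$ and $\omega^-$ differ only in coordinate $i$,*
$$nH^2(P_{\omega^+},P_{\omega^-})\le\tfrac14,\qquad\Big|\int_{\mathcal A}(\gamma_{\omega^+}-\gamma_{\omega^-})u_i\,dQ\Big|\ge\delta_i.$$
*Then every estimator has maximal risk at least $c_1\sum_i\delta_i^2/8$.*

*Proof.* We may take $\hat\gamma$ with values in $[0,1]$. By Bessel's inequality, the loss is at least $c_1\sum_i\{\int_{\mathcal A}(\hat\gamma-\gamma_\omega)u_i\,dQ\}^2$. The sample laws under $\omega^\pm$ overlap in mass at least $1/2$, so the two expectations of the $i$th square add up to at least $\delta_i^2/4$. Average over the cube. □

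Fix a smooth nonzero function $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and $\int z^k\psi=0$ for $k=0,1,2$. For $j$ in a finite set, let $t_j>0$, and let $g_j^0$ be a standardized density with $\mathcal I(g^0_j)\le I$ that is a positive constant on $[x_j-t_j,x_j+2M_jt_j]$. For $0\le k<M_j$, put $x_{jk}=x_j+2kt_j$. The cells $C_{jk}=[x_{jk},x_{jk}+2t_j)$ have a common mass $m_j$ under $g_j^0$. Define
$$g_j^\omega(z)=g_j^0(z)\Big\{1+a\sum_k\omega_{jk}\psi\Big(\frac{z-x_{jk}}{t_j}\Big)\Big\},\qquad\theta_j(y)=t_jy. \tag{5.3}$$
For $0<a\le1/2$, these are standardized densities. The remaining coordinates are Gaussian, with $\theta_j=0$.

**Lemma 5.** *There are $\eta,c>0$, depending only on $F,\psi,I$, with the following property. If $a$, $\sum_jt_j^2$, $a\sum_jM_jm_j$ and $na^2\max_jm_j$ are all at most $\eta$, then every estimator has maximal risk at least $ca^2\sum_jM_jm_j$ over (5.3).*

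*Proof.* Let $u(v)=\operatorname{Cov}\{Y,\psi(v-Y)\}$. This function is supported in $(0,2)$ and has integral zero. It is the convolution of $\psi$ with the nonzero signed measure $(y-EY)F(dy)$. Both have entire Fourier transforms, so $U:=\frac12\int u^2>0$.

Let $Q$ be the product of the unperturbed score laws. The functions
$$u_{jk}(z)=(m_jU)^{-1/2}u\{(z_j-x_{jk})/t_j\}$$
are orthonormal in $L_2(Q)$.

Put $w_0(y,z)=\prod_jg_j^0(z_j-t_jy)/g_j^0(z_j)$, and let $N(z)$ count the coordinates that lie in a cell. For a small $\sigma\le1/8$, to be chosen before $\eta\le\sigma$, set
$$\mathcal A=\Big\{z:\int|w_0(y,z)-1|F(dy)\le\sigma,\ \ aN(z)\le2\sigma\Big\}.$$
Given $Y=y$, the part of the law of $Z$ that is absolutely continuous with respect to $Q$ has density $w_0$ times at most $N(z)$ factors in $[1-a,1+a]$. If $w$ is $w_0$ times any subset of these factors, then on $\mathcal A$
$$\int|w-1|\,dF\le\sigma+(1+\sigma)(e^{2\sigma}-1)\le4\sigma. \tag{5.4}$$
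In particular, Lemma 4 can be used with $c_1=1/2$.

When $z_j\in C_{jk}$, the $j$th factor of $w_0$ equals 1. By (5.1) and Markov's inequality,
$$Q(\mathcal A^c\,|\,z_j)\le(\sqrt{I\eta}+\eta)/\sigma\le1/2$$
for $\eta$ small enough.

Let $\omega^\pm$ differ only at $(j,k)$. Their regression functions agree unless $z_j\in C_{jk}$. For such $z\in\mathcal A$, put $v=(z_j-x_{jk})/t_j$. Let $\tilde F$ be the law proportional to $w\,dF$, where $w$ includes all factors except the $j$th. Bayes' formula and (5.4) give
$$\gamma_{\omega^+}(z)-\gamma_{\omega^-}(z)=\frac{2a\operatorname{Cov}_{\tilde F}\{Y,\psi(v-Y)\}}{1-a^2\{E_{\tilde F}\psi(v-Y)\}^2}=2a\{u(v)+O(\sigma)\},$$
with an absolute constant in the remainder. For $\sigma$ small enough, it follows that
$$\int_{\mathcal A}(\gamma_{\omega^+}-\gamma_{\omega^-})u_{jk}\,dQ\ge\frac{2am_j(U/2-C\sigma)}{\sqrt{m_jU}}\ge\frac a2\sqrt{m_jU}.$$
Finally, $H^2(P_{\omega^+},P_{\omega^-})\le2a^2m_j$, so Lemma 4 applies. □

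*Proof of Proposition 3.* Since $I>1$, there is an even density $f$ with $\sqrt f$ smooth and compactly supported, variance less than 1, and $\mathcal I(f)<I$. It is obtained by cutting off a Gaussian density whose variance lies strictly between $1/I$ and 1. Let $q$ be an even density that is a positive constant on $[-1,1]$, with $\sqrt q$ smooth and compactly supported.

Choose finitely many indices with $\tau_j>0$ that account for at least half of $\Psi_n$. For these, put
$$t_j=c_0\min(\tau_j,n^{-1/4}),\qquad g_j^0=(1-t_j^2)f+t_j^2\,T_j^{-1}q(\cdot/T_j),$$
where $T_j$ makes the variance equal to 1. Then $T_j\asymp1/t_j$. For small $c_0$, the density $g_j^0$ is a constant of order $t_j^3$ on $[T_j/4,T_j]$. We place there $M_j\asymp t_j^{-2}$ cells, each of mass $m_j\asymp t_j^4$.

The perturbation affects only the second mixture component. By convexity of Fisher information,
$$\mathcal I(g_j^\omega)\le\mathcal I(f)+Ct_j^2(T_j^{-2}+a^2t_j^{-2})\le I$$
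when $a$ and $c_0$ are small constants, and the same holds for $g_j^0$. Moreover, $\sum_jM_jm_j\asymp\sum_jt_j^2\le c_0^2R^2$ and $nm_j\le Cc_0^4$. Lemma 5 gives a risk of at least $c\sum_jt_j^2\ge c'\Psi_n$. □

### Proof of Theorem 1

The lower bound is Proposition 3. For the upper bound, condition on a first half in $\Omega$, and put $\tilde Z=Z_{\le J}+\eta Z_{>J}$. Consider the laws of
$$(B,\tilde Z,Z_{>J}),\qquad(B,Z_{\le J},Z_{>J}),\qquad(B,Z_{\le J},\xi_{>J}).$$
Given $(Y,B,Z_{>J})$, the first two differ by a translation of $J$ independent coordinates. By (5.1), their squared Hellinger distance is at most
$$\tfrac I4E|\eta Z_{>J}|^2\le\tfrac I4(1+R^2)\|\eta\|_F^2.$$
Conditioning on $(Y,B)$ bounds the squared distance between the last two by $\frac I4\sum_{j>J}\tau_j^2$.

With respect to a common dominating measure, the third law has root density $\mathbf a\otimes\sqrt q$, where $q$ is the density of $\xi_{>J}$. By Proposition 2, this is within $C\epsilon$ of $\mathbf b\otimes\sqrt q$ for some $\mathbf b\in\mathcal B$. Since $(\tilde Z,Z_{>J})$ determines $X$, Lemma 2 gives
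$$\|\pi(\mathbf b)(\tilde Z)-\gamma\|^2\le C(\|\eta\|_F^2+\epsilon^2).$$
By Proposition 1, the expected squared distance from $\gamma$ to the class (2.2) is therefore at most $C\epsilon^2$.

At $n$ given curves, the grid intervals containing the values $\langle x_i,w_j\rangle$ are determined by $O(n^3)$ affine inequalities in $w_j\in\hat V$. Thus Lemma 1 applies with
$$D\le\log|\mathcal B|+CpJ\log n.$$
Using $J/\sqrt n\le\epsilon^2$ and $p\le C(J+\log n)$, we obtain
$$E\|\hat\gamma-\gamma\|^2\le C\big(\epsilon^2+\epsilon^4\log n+n^{-1/2}\log n\big).$$
This proves the upper bound. The two special cases follow by evaluating $\Psi_n$. □

### Proof of Proposition 4

We use a relative perturbation argument in the spirit of Jirak and Wahl (2020). Write $\hat\Gamma=\Lambda^{1/2}(\mathrm{Id}+N)\Lambda^{1/2}$. Given the responses, the noise differences are independent, with independent standardized sub-Gaussian coordinates. The spacings of the sorted responses add up to at most 1. Hence (A5) bounds the average squared signal difference in each coordinate by $C/\sqrt n$. Rosenthal's inequality now gives $(E|N_{jk}|^q)^{1/q}\le C_q/\sqrt n$ for every $q\ge2$.

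Fix $j\le J$ and put
$$\delta=\min_{k\ne j}|\lambda_k-\lambda_j|,\qquad d_j=\lambda_j/\delta\ge1,\qquad d_k=\lambda_k/|\lambda_k-\lambda_j|\quad(k\ne j).$$
For $i<k$, (A5) gives $\lambda_k/\lambda_i\le(i/k)^{1/A}\le1-(k-i)/(Ak)$. Together with (A2), this yields $\max_kd_k\le Cj$ and $\sum_kd_k\le Cj\log(2j)$.

Let $D=\operatorname{diag}(d_k)$ and $\rho=\|D^{1/2}N\mathbf e_j\|$, where $\mathbf e_j$ is the $j$th unit vector. Then $E\rho^2\le Cj\log(2j)/n$. By Minkowski's inequality, $\|D^{1/2}ND^{1/2}\|_F$ has $L_q$ norm at most $C_qn^{-1/6}\log n$. Let $\Omega$ be the event that $\|D^{1/2}ND^{1/2}\|_F\le1/4$ for every $j\le J$. Taking $q$ large gives $P(\Omega^c)\le C/n$.

On $\Omega$ we have $\rho\sqrt{d_j}\le1/4$, and $\hat\Gamma$ lies between the diagonal operators with entries $\lambda_k\pm\lambda_k/(4d_k)$. The min–max principle gives $|\hat\lambda_j-\lambda_j|\le\delta/4$.

Write $\hat\varphi_j=\sum_kc_k\varphi_k$, $v=\Lambda^{1/2}c$ and $v'=v-v_j\mathbf e_j$. The eigenvalue equation reads
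$$(\hat\lambda_j-\lambda_k)v_k=\lambda_k(Nv)_k.$$
For $k\ne j$ it gives $|v_k|\le2d_k|(Nv)_k|$. Therefore
$$\|D^{-1/2}v'\|\le2\rho v_j+\tfrac12\|D^{-1/2}v'\|.$$
The left side is finite, so it is at most $4\rho v_j$. In particular $v_j>0$, and
$$\|v'\|\le C\sqrt j\,\rho v_j,\qquad1-c_j^2\le16d_j\rho^2\le C\sqrt j\,\rho.$$
The equation for $k=j$ gives $|\hat\lambda_j/\lambda_j-1|\le|N_{jj}|+4\rho^2\le2\rho$.

Together, these bounds show that $x=\hat\lambda_j^{-1/2}v-\mathbf e_j$ has norm at most $C\sqrt j\,\rho$. Since $\hat Z_j-Z_j=\sum_kx_kZ_k$ has conditional second moment at most $C\|x\|^2$, the result follows. □

### Proof of Proposition 5

Put
$$\nu=\max\Big\{\frac1s,\ \frac{2s+3}{\alpha(2s+1)-1}\Big\}.$$
Then $\kappa=2/(2+\nu)$, so $n\epsilon^2=\epsilon^{-\nu}$. We repeatedly use that $\exp(CT^q)\preceq1$ for $q<2$.

Let $F$ be the law of $Y$ and $\gamma_J(z)=E(Y|Z_{\le J}=z)$. Replacing $Z_{>J}$ by $\xi_{>J}$ and using Lemma 2 gives $\|\gamma-\gamma_J(Z_{\le J})\|^2\le C\epsilon^2$. Moreover,
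$$\gamma_J(z)=\frac{\int ye^{S(z,\theta(y))}F(dy)}{\int e^{S(z,\theta(y))}F(dy)},\qquad S(z,t)=\sum_{j\le J}\{\ell_j(z_j-t_j)-\ell_j(z_j)\}.$$
Let $Q=\bigotimes_jQ_j$ be the law of $\xi_{\le J}$ conditioned on $\mathcal K$. Throughout, $z\in\mathcal K$ and $|t_j|\le\tau_j$. Since $\sum_j\tau_j<\infty$, we have $|S|\le CT$. The law of $Z_{\le J}$ is thus at most $e^{CT}Q$ on $\mathcal K$, and it suffices to approximate $\gamma_J$ in $L_2(Q)$.

*Approximation of the densities.* On $[-T-\tau_1,T+\tau_1]$, the functions $\ell_j-\ell_j(0)$ have $C^\alpha$ norm $O(T^2)$. For $\omega\ge1$, their class has an $\omega^{-\alpha}$-net in the uniform norm, made of members of the class, with logarithmic cardinality $\preceq\omega$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). By the Landau–Kolmogorov inequality, the nearest element $\tilde\ell_j$ also satisfies $\|\ell_j'-\tilde\ell_j'\|_\infty\le C\omega^{1-\alpha}$.

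For coordinate $j$, take
$$\omega_j=\max\Big[1,\ \min\big\{(\sqrt j/\epsilon)^{1/\alpha},\ (j^{-s}/\epsilon)^{1/(\alpha-1)}\big\}\Big].$$
Then $D_j(z,t)=(\ell_j-\tilde\ell_j)(z-t)-(\ell_j-\tilde\ell_j)(z)$ satisfies
$$|D_j|\le C\min(\omega_j^{-\alpha},\tau_j\omega_j^{1-\alpha})\le C\epsilon/\sqrt j. \tag{5.5}$$
The two powers of $j$ in $\omega_j$ cross at $j_0=\epsilon^{-2/\{\alpha(2s+1)-1\}}$, where both equal $j_0^{s+1/2}$. Hence $j\omega_j\le C\max(j_0^{s+3/2},J)\le C\epsilon^{-\nu}$ for $j\le J$. The logarithm of the number of choices of $\tilde\ell=(\tilde\ell_j)_{j\le J}$ is therefore $\preceq\epsilon^{-\nu}$. We construct one space $V$ for each choice.

*Construction of $V$.* We use a sparse tensor product expansion of the type introduced by Smolyak (1963). Put
$$G_j(z,t)=e^{\tilde\ell_j(z-t)-\tilde\ell_j(z)},\qquad \Phi_j(z,t)=\frac{G_j(z,t)}{\int G_j(\cdot,t)\,dQ_j},\qquad\Phi(z,t)=\prod_{j\le J}\Phi_j(z_j,t_j).$$
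As a function of $t/\tau_j\in[-1,1]$, the exponent of $G_j$ has $C^\alpha$ norm at most $CT\tau_j$. Its $z$-derivative has Lipschitz norm at most $C\tau_j$. By the product and chain rules, the $C^\alpha$ norm of $\Phi_j-1$ and the Lipschitz norm of $\partial_z\Phi_j$ are both at most $CT\tau_je^{CT\tau_j}$.

Let $\mathcal P_k$ denote piecewise polynomial interpolation in $t$, of degree $m$, at equally spaced nodes on $2^k$ equal subintervals of $[-\tau_j,\tau_j]$. The nodes include the endpoints and are nested. Set $\mathcal P_{-1}=0$ and $\Delta_{jk}=(\mathcal P_k-\mathcal P_{k-1})(\Phi_j-1)$. With $b_j=CT\tau_je^{CT\tau_j}$,
$$\Phi_j=1+\sum_{k\ge0}\Delta_{jk},\qquad|\Delta_{jk}|\le b_j2^{-k\alpha},\qquad|\partial_z\Delta_{jk}|\le b_j2^{-k},\qquad\int\Delta_{jk}(\cdot,t)\,dQ_j=0. \tag{5.6}$$
For every $t$, the function $\Delta_{jk}(\cdot,t)$ lies in the span $V_{jk}$ of the constant 1 and the functions $G_j(\cdot,t')$, where $t'$ ranges over the nodes of level $k$. This space has dimension at most $(m+2)2^k$ and does not depend on the unknown $Q_j$.

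Expanding the product $\Phi$ gives terms $\prod_{j\in U}\Delta_{jk_j}$ with $U\subset\{1,\dots,J\}$. Assign to such a term the cost $\prod_{j\in U}j2^{k_j}$. Let $\Phi^N$ be the sum of the terms of cost at most
$$N=\epsilon^{-1/\min(\alpha,s)}\le\epsilon^{-\nu},$$
and let $V$ be the sum of the corresponding spaces $\bigotimes_{j\in U}V_{jk_j}$. For every $\zeta>0$,
$$\dim V\le N^{1+\zeta}\prod_{j\ge1}\Big\{1+(m+2)j^{-1-\zeta}\sum_{k\ge0}2^{-k\zeta}\Big\}\le C_\zeta N^{1+\zeta}.$$
Thus $\dim V\preceq\epsilon^{-\nu}$.

By (5.6), terms with different sets $U$ are orthogonal in $L_2(Q)$. For $0<\sigma<\min(\alpha,s)$, multiply the bound on each omitted term by $(\text{cost}/N)^\sigma\ge1$. This gives
$$\|\Phi(\cdot,t)-\Phi^N(\cdot,t)\|_Q^2\le N^{-2\sigma}\prod_{j\le J}(1+C_\sigma b_j^2j^{2\sigma}).$$
Choose $q\in[1,2)$ with $q(s+1/2-\sigma)>1$. Since $\log(1+x^2)\le C_qx^q$, the logarithm of the product is at most
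$$CT\sum_j\tau_j+C_\sigma\sum_j(T\tau_jj^\sigma)^q\le C_\sigma T^q.$$
As $\sigma$ can be taken arbitrarily close to $\min(\alpha,s)$, we obtain the first bound in
$$\sup_t\|\Phi(\cdot,t)-\Phi^N(\cdot,t)\|_Q\preceq\epsilon,\qquad|\partial_{z_j}\Phi^N|\le2b_j\prod_i(1+2b_i)\preceq\tau_j. \tag{5.7}$$
The second follows directly from (5.6).

*Bayes' formula.* Put $D=\sum_j(D_j-\int D_j\,dQ_j)$. By independence and (5.5),
$$\|D(\cdot,t)\|_Q^2\le C\epsilon^2\log(2J),\qquad|D|\le C\epsilon\sqrt J\le C.$$
We have $e^{S(z,t)}=w(t)\Phi(z,t)e^{D(z,t)}$ for a positive function $w$ of $t$ alone. Let $F'$ be the law proportional to $w(\theta(y))F(dy)$. For $i=0,1$, define
$$u_i(z)=\int y^i(\Phi e^D)(z,\theta(y))\,F'(dy),\qquad v_i(z)=\int y^i\Phi^N(z,\theta(y))\,F'(dy).$$
Then $\gamma_J=u_1/u_0$, $v_i\in V$, and $\|u_i-v_i\|_Q\preceq\epsilon$. Also $u_0\ge\mu:=e^{-C_1T}$ for a suitable constant $C_1$.

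The map $(x_0,x_1)\mapsto[x_1/\max(x_0,\mu)]_0^1$ is Lipschitz in each variable with constant $1/\mu\preceq1$. Together with (5.7), this gives both assertions. □

### Proof of Theorem 2

*Upper bound.* Condition on the first half and orient the $\varphi_j$ as in Proposition 4. The assumptions are invariant under these sign changes. Take $f$ from Proposition 5.

By (A4), $P(Z_{\le J}\notin\mathcal K)\le2J/n^2$. When $Z_{\le J}\in\mathcal K$, projecting $\hat Z$ onto $\mathcal K$ does not increase any $|\hat Z_j-Z_j|$. By Propositions 4 and 5, the expected squared error caused by using the estimated scores is
$$\preceq\frac1n+\frac1n\Big(\sum_{j\le J}j\tau_j\Big)^2\le\frac{CJ}n\le C\epsilon^2,$$
where we used $s\ge1$. Rounding changes the predictions by at most $1/n$.

For each $V$, the rounded values at $n$ points are determined by $O(n^2)$ affine inequalities in $(v_0,v_1)$. Lemma 1 thus applies with $D\preceq n\epsilon^2$, and gives $E\|\hat\gamma-\gamma\|^2\preceq n^{-\kappa}$.

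For the lower bounds, fix a basis, $\lambda_j=j^{-2}$ and a nondegenerate law of $Y$. Both constructions below satisfy (A2), (A3) and (A5) when $c_0$ is small.

*Lower bound from the densities.* Fix an even standardized density $g^0$ whose logarithm is smooth, constant near zero and quadratic outside a compact set. Use (5.3) with $g_j^0=g^0$ for $j\le J_1$, where
$$J_1=\lceil n^{2/\{(2s+1)(2\alpha+1)\}}\rceil,\qquad t_j=t=c_0n^{-1/(2\alpha+1)},\qquad a=t^\alpha,\qquad M_j\asymp1/t,\qquad m_j\asymp t.$$
The perturbation of $\log g^0$ has bounded $C^\alpha$ norm, and $g_j^\omega\le3g^0/2$. Hence (A4) holds once $L$ exceeds a constant depending on $\alpha$. Also,
$$a\sum_jM_jm_j\le CJ_1t^2\le Cc_0^2,\qquad na^2m_j\le Cc_0^{2\alpha+1}.$$
Lemma 5 gives a risk of at least
$$cJ_1t^{2\alpha}\asymp n^{-1+(2s+3)/\{(2s+1)(2\alpha+1)\}}.$$

*Lower bound from the signal.* Take Gaussian scores, $J_2=\lceil n^{1/(2s+1)}\rceil$ and $t=c_0/\sqrt n$, so that $tJ_2\le2c_0$. Let $\theta_j(y)=\omega_jty$ for $j\le J_2$, with signs $\omega_j$, and let $\theta_j=0$ otherwise. We apply Lemma 4 with $Q$ the law of the noise, $u_j(z)=z_j$ and $\mathcal A=\{t\sum_{j\le J_2}|z_j|\le1\}$.

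With $x=t\sum_j\omega_jz_j$, the likelihood ratio given $Y=y$ is $\exp(yx-y^2J_2t^2/2)$. It lies in $[e^{-2},e]$ for $|x|\le1$, so we may take $c_1=e^{-2}$. The regression function is a fixed function of $x$. Its derivative is the posterior variance of $Y$, which is at least $e^{-3}\operatorname{Var}Y$ for $|x|\le1$. Since $\int_{\mathcal A^c}z_j^2\,dQ\le2tJ_2\le1/2$, we may take $\delta_j=ct$.

By (5.1), neighboring laws have $H^2\le t^2$. The risk is therefore at least $cJ_2t^2\asymp n^{-2s/(2s+1)}$.

The larger of the two lower bounds has order $n^{-\kappa}$. Finally, $\kappa=2s/(2s+1)$ exactly when $2\alpha+1\ge2s+3$, that is, when $\alpha\ge s+1$. □
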